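# A SHORT PROOF OF SUBSPACE RECOVERY BY DIFFUSION MODELS VIA A CUT INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang et al. (2024) state that a diffusion model with a low-rank denoiser recovers a mixture of Gaussians on orthogonal $d$-dimensional subspaces once every component has $d$ samples, and that it can fail with fewer. We give a short proof of this theorem. The samples of one component have large inner products across every cut, so little is gained by dividing them among orthogonal subspaces. The subspace receiving the most samples therefore fits the whole component. The argument needs no exact clustering, covariance concentration, or singular vector perturbation theory, and its only imported estimate is the standard bound on the norm of a Gaussian matrix. It also removes the theorem's assumptions on the noise level and on the size of $d$.

## 1 INTRODUCTION

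Diffusion models learn a distribution by learning to denoise its samples (Ho et al., 2020; Song et al., 2021). In the worst case, this takes a number of samples exponential in the ambient dimension (Oko et al., 2023). To explain why far fewer suffice in practice, Wang et al. (2024) studied a *mixture of low-rank Gaussians* (`MoLRG`). They identified training with subspace clustering (their Theorem 3). Their main result (Theorem 4) places the transition from failure to recovery at $d$ samples per $d$-dimensional component.

Their proof first shows that an optimal solution clusters every sample correctly, and then analyzes PCA on each cluster. The first stage needs a lower bound on the sample covariance of a data-dependent part of a component, a problem later studied in its own right by Liu et al. (2026). This route cannot reach the stated threshold: if a component has exactly $d$ samples, every proper part of it has a singular sample covariance. This suggests a question:

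> *Can one prove that the subspaces are recovered without first recovering the clusters?*

We show that one can, by using the orthogonality of the *fitted* subspaces.

### 1.1 Our Contributions

- **A direct proof of recovery.** One matrix identity bounds the energy of the misassigned samples by the training residual (Lemma 2). Together with two elementary Gaussian estimates, both proved here, it gives the recovery bound for every $N_k\ge d$, with an absolute constant and arbitrary noise.
- **A deterministic proof of failure.** The lower bound follows by counting dimensions, with no noise term and no exceptional event. As a supplement, we give a version that is invariant under relabeling (Proposition 1).

**Notation.** The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The matrix $A_S$ consists of the columns of $A$ indexed by $S$. For $A\in\mathbb R^{d\times m}$ with $m\ge d$, $\sigma_{\min}(A)$ is the $d$-th singular value. The $n\times d$ matrices with orthonormal columns form the set $\mathcal O^{n\times d}$. All projections are orthogonal, and any two of rank $d$ satisfy

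$$\|Q-P\|_F^2=2d-2\operatorname{tr}(QP)=2\|(I-Q)P\|_F^2\le 2d. \tag{1}$$

In particular, $\|Q-P\|_F^2\ge 2r$ if one range contains an $r$-dimensional subspace orthogonal to the other.

## 2 PROBLEM SETUP

The setting is that of Wang et al. (2024, Section 3.3).

### 2.1 Preliminaries on the Training Loss

At time $t\in[0,1]$, the forward process sends $x_0\in\mathbb R^n$ to $x_t=s_t(x_0+\sigma_t\epsilon)$, where $s_t>0$ and $\epsilon\sim\mathcal N(0,I_n)$. Given samples $x^{(1)},\dots,x^{(N)}$ and a positive integrable weight $\lambda_t$, a denoiser $x_\theta$ is trained by minimizing

$$\ell(\theta)=\frac1N\sum_{i=1}^N\int_0^1\lambda_t\,\mathbb E_\epsilon\big\|x_\theta\big(s_t(x^{(i)}+\sigma_t\epsilon),t\big)-x^{(i)}\big\|^2\,dt. \tag{2}$$

### 2.2 Low-Dimensional Data Model

Let $\theta^\star=[U_1^\star,\dots,U_K^\star]\in\mathcal O^{n\times Kd}$. Write $P_k=U_k^\star U_k^{\star T}$, and let $V_k$ be the range of $P_k$. The samples of component $k$ are indexed by a set $C_k^\star$ of size $N_k$, and

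$$x^{(i)}=y_i+e_i,\qquad y_i=U_k^\star a_i\quad(i\in C_k^\star),\qquad a_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d). \tag{3}$$

The results concern the realized counts $N_k$, so we condition on the sets $C_k^\star$. The noise vectors $e_i$ are arbitrary and may depend on all the $a_i$. Put

$$\eta=\Big(\sum_{i=1}^N\|e_i\|^2\Big)^{1/2}.$$

## 3 MAIN RESULTS

### 3.1 The Low-Rank Parameterization

The parameter is $\theta=[U_1,\dots,U_K]\in\mathcal O^{n\times Kd}$, so the projections $Q_j=U_jU_j^T$ have mutually orthogonal ranges. The hard-max denoiser of Wang et al. is

$$x_\theta(x_t,t)=\frac{Q_z\,x_t}{s_t(1+\sigma_t^2)},\qquad z\in\arg\max_{j}\|Q_jx_0\|, \tag{4}$$

with ties broken by a fixed rule. The index $z_i$ selected for $x_0=x^{(i)}$ is the *label* of sample $i$.

**Theorem 1** (Wang et al., 2024, Theorem 3). *Under (4), minimizing (2) over $\mathcal O^{n\times Kd}$ is equivalent to minimizing the subspace clustering residual*

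$$F(\theta)=\sum_{i=1}^N\min_j\|(I-Q_j)x^{(i)}\|^2=\sum_{i=1}^N\|(I-Q_{z_i})x^{(i)}\|^2.$$

Appendix B.1 recalls the computation. Optimal solutions exist by compactness.

### 3.2 A Warm-Up: Splitting a Single Low-Rank Gaussian

We first record two properties of the samples of one component.

**Lemma 1.** *There is an absolute constant $\kappa\ge2$ for which the following holds. Let $A\in\mathbb R^{d\times m}$ have i.i.d. standard Gaussian entries, where $m\ge d$, and put $p=m-d+1$.*

*(a) With probability at least $1-2e^{-2m}$, the matrix $A$ satisfies the cut inequality*

$$\|A\|\,\|A_S\|_F\le\kappa\,\|A_S^TA_{S^c}\|_F\qquad\text{for all }S\subseteq[m]\text{ with }|S|\le m/2. \tag{5}$$

*(b) With probability at least $1-e^{-3p}$, we have $\sigma_{\min}(A)\ge(\sqrt m-\sqrt{d-1})/\kappa$.*

The next lemma is deterministic. When such samples are divided among orthogonal subspaces, the residual controls all the energy outside the largest part.

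**Lemma 2.** *Let $Y\in\mathbb R^{n\times m}$ be nonzero and satisfy (5) in place of $A$. Let $Q_1,\dots,Q_K$ be projections with mutually orthogonal ranges. Partition $[m]$ into possibly empty sets $S_1,\dots,S_K$, and let $S_{j_0}$ be a largest one. Then*

$$\sum_{j\ne j_0}\|Y_{S_j}\|_F^2\le4\kappa^2R^2,\qquad\text{where }R^2=\sum_{j=1}^K\|(I-Q_j)Y_{S_j}\|_F^2.$$

The proofs are in Appendices B.2 and B.3.

**Remark 1.** Inequality (5) is an expansion property of the graph with edge weights $\langle a_i,a_l\rangle^2$. It depends only on the Gram matrix, so it passes from $A$ to $U_k^\star A$. It covers all cuts at once, so the partition and the projections in Lemma 2 may depend on the data.

### 3.3 From a Single Component to the Mixture

**Theorem 2.** *Consider Problem (2) with the data (3) and the denoiser (4). There is an absolute constant $c_1$ such that the following statements hold.*

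*(i) Suppose that $N_k\ge d$ for all $k$. With probability at least $1-\sum_{k=1}^K2^{-(N_k-d+1)}$, every optimal solution $\{\hat U_j\}$ admits a permutation $\Pi$ of $[K]$ with*

$$\big\|\hat U_{\Pi(k)}\hat U_{\Pi(k)}^T-U_k^\star U_k^{\star T}\big\|_F\le\frac{c_1\eta}{\sqrt{N_k}-\sqrt{d-1}}\qquad\text{for all }k\in[K]. \tag{6}$$

*(ii) Suppose that $N_l\le d$ for all $l$, and let $k$ index a largest component. For every realization of the data, there are an optimal solution $\{\hat U_j\}$ and a permutation $\Pi$ with*

$$\big\|\hat U_{\Pi(k)}\hat U_{\Pi(k)}^T-U_k^\star U_k^{\star T}\big\|_F\ge\sqrt{2\min\{d-N_k,\ n-d\}}. \tag{7}$$

The proof is in Appendices C.1 and C.2.

**Remark 2.** Theorem 2 implies Theorem 4 of Wang et al. (2024), and its case $K=1$ implies their Theorem 2.

- *Recovery.* Bound (6) is their (19). Their hypotheses $d\gtrsim\log N$ and $\|e_i\|\lesssim\sqrt{d/N}$ are not needed, and the terms $2K^2/N$ and $\sum_ke^{-c_2N_k}$ disappear from the failure probability.
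- *Failure.* Bound (7) is their (20) without the subtracted noise term. They assume that some $N_l<d$, but their failure probability includes $\sum_l2^{-(d-N_l+1)}$, which is at least $1$ if any $N_l>d$. Thus (ii) covers every case in which they make a claim. As in their Theorem 2(ii) and Remark 2, the claim concerns *some* optimal solution, since $\theta^\star$ itself is optimal when $\eta=0$.

**Remark 3.** The original failure statement allows $\Pi$ and $k$ to be chosen, and our proof of (ii) uses this freedom. For the best-matching permutation and an undersampled component, the statement is false in general.

To see this, take $K=2$, $n=2d$, $N_1=d$, $N_2=\lfloor d/2\rfloor$ and $\eta=0$. An optimal solution has $F=0$, so every sample lies in a fitted subspace. Almost surely, the samples of component 1 are pairwise non-orthogonal and span $V_1$. One fitted subspace is therefore $V_1$, and the other is $V_1^\perp=V_2$. Recovery is exact although $N_2<d$.

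With more ambient dimensions, failure does occur under every matching, even when other components are well sampled. The following supplement is not used in proving Theorem 2.

**Proposition 1.** *Suppose that some component has fewer than $d$ samples, and let $k$ index a largest such component. Suppose that $\eta\le c\sqrt d$ for a sufficiently small absolute constant $c>0$. With probability at least $1-3Ne^{-2d}$, some optimal solution has an index $j$ with*

$$\big\|\hat U_j\hat U_j^T-U_l^\star U_l^{\star T}\big\|_F^2\ge2\min\{d-N_k,\ n-(2K-1)d\}\qquad\text{for all }l\in[K].$$

The proof is in Appendix C.3. The noise condition follows from $\|e_i\|\le c\sqrt{d/N}$. When $n\ge2Kd$, every matching incurs an error of at least $\sqrt{2(d-N_k)}$.

## 4 CONCLUSION & DISCUSSION

Recovery at $d$ samples per component follows from the expansion of a Gaussian Gram matrix and the orthogonality of the fitted subspaces. The orthogonality constraint, which is part of Problem (18) of Wang et al. (2024), is essential at this threshold. Without it, any division of $Kd$ samples into groups of $d$ has zero residual. We have not optimized the constants. It would be interesting to extend the argument to nearly orthogonal subspaces and to the soft-max denoiser.

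# Supplementary Material

Appendix A compares the argument with earlier work. Appendices B and C contain the proofs, and Appendix D supplies the two tail bounds they use. Throughout, $\rho=e^{-13}$ and $\kappa=\sqrt{32/\rho}$.

## A RELATED WORKS AND DISCUSSIONS

**The original proof.** From Wang et al. (2024) we keep Theorem 1, the comparison of an optimum with $\theta^\star$, and the use of a smallest singular value to turn a residual into a distance. Their Appendix C.3 then derives exact clustering from norm concentration, a pigeonhole argument, covariance concentration and Weyl's inequality. It finishes with Wedin's theorem and the theorem of Rudelson & Vershynin (2009).

As written, that argument uses $\sqrt N\ge18K(\sqrt d+\sqrt{\log N})$, and its count of misassigned samples needs $\max_i\|e_i\|\lesssim\sqrt d/N$. Neither condition follows from the stated hypotheses. It also treats each cluster as a separate PCA problem, although the constraint couples them. Lemma 2 replaces both the clustering stage and the PCA stage.

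**Global optima of subspace clustering.** Lerman & Zhang (2011) study recovery by global minimizers of $\ell_p$ residuals. The closest later work is Liu et al. (2026), who handle data-dependent clusters through covariance bounds that are uniform over large subsets. They allow non-orthogonal subspaces and bound the clustering error when $\min_kN_k\gtrsim Kd$, so their result does not cover $N_k=d$. Wu & Cai (2026) and Yang et al. (2026) obtain estimation rates for diffusion models on richer union-of-subspaces distributions.

**Sources of the techniques.** Graphs built from inner products, and their connectivity, are standard in the analysis of subspace clustering algorithms (Heckel & Bölcskei, 2015; Li & Gu, 2019). Here such a graph serves to analyze a global optimum. The union bound in Lemma 1(a) is the usual argument for expansion of random graphs. Lemma 1(b) is known (Chen & Dongarra, 2005; see also Rudelson & Vershynin, 2009). We include a short proof, adapting the random test vector of Sankar et al. (2006).

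## B PROOFS IN SECTIONS 3.1 AND 3.2

### B.1 Proof of Theorem 1

Put $\alpha_t=(1+\sigma_t^2)^{-1}\in(0,1]$. For a sample $x$, the selected projection $Q$ depends on neither $\epsilon$ nor $t$. Hence

$$\mathbb E_\epsilon\|\alpha_tQ(x+\sigma_t\epsilon)-x\|^2=\alpha_t(2-\alpha_t)\|(I-Q)x\|^2+(1-\alpha_t)^2\|x\|^2+\alpha_t^2\sigma_t^2d.$$

Summing and integrating shows that $\ell$ is a positive multiple of $F$ plus a constant. $\square$

### B.2 Proof of Lemma 1

(a) Fix a nonempty $S$ with $|S|\le m/2$ and condition on $A_S$. The independent matrix $A_{S^c}$ has at least $m/2$ columns. By Lemma 3,

$$\|A_S^TA_{S^c}\|_F^2\ge\frac{\rho m}{2}\|A_S\|_F^2$$

except with probability at most $e^{-3m}$. The union over all $S$ has probability at most $2^me^{-3m}\le e^{-2m}$. By Lemma 4 with $t=2\sqrt m$, we have $\|A\|^2\le16m$ except with probability at most $e^{-2m}$. These two bounds give (5).

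(b) Let $W=AA^T$, which is almost surely invertible. Take an independent $g\sim\mathcal N(0,I_d)$ and put

$$Z=\frac{\|g\|^2}{g^TW^{-1}g}.$$

Conditioning on $g$ and using rotation invariance shows that $Z$ has the law of $1/(W^{-1})_{11}$. This is the squared distance from the first row of $A$ to the span of the other $d-1$ rows, so $Z\sim\chi_p^2$.

Now condition on $A$ instead, and let $u$ be a unit eigenvector for the smallest eigenvalue of $W$. The events

$$\langle g,u\rangle^2\ge p\qquad\text{and}\qquad\|g\|^2-\langle g,u\rangle^2\le2(d-1)$$

are independent. The first has probability at least $2e^{-2p}/\sqrt{2\pi}\ge2e^{-3p}$, by integrating the Gaussian density over $\sqrt p\le|s|\le2\sqrt p$. The second has probability at least $1/2$ by Markov's inequality. When both occur,

$$Z\le\sigma_{\min}^2(A)\frac{\|g\|^2}{\langle g,u\rangle^2}\le\sigma_{\min}^2(A)\Big(1+\frac{2(d-1)}p\Big)\le\frac{2m}{p}\,\sigma_{\min}^2(A).$$

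Together with Lemma 3, this gives

$$e^{-3p}\;\mathbb P\Big(\sigma_{\min}^2(A)\le\frac{\rho p^2}{2m}\Big)\le\mathbb P(Z\le\rho p)\le e^{-6p}.$$

The claim follows because $p/\sqrt m\ge\sqrt m-\sqrt{d-1}$ and $\sqrt{\rho/2}\ge1/\kappa$. $\square$

### B.3 Proof of Lemma 2

Fix $j\ne j_0$, so that $|S_j|\le m/2$. Inserting $I=(I-Q_j)+Q_j$ gives

$$Y_{S_j}^TY_{S_j^c}=\big((I-Q_j)Y_{S_j}\big)^TY_{S_j^c}+Y_{S_j}^T\big(Q_jY_{S_j^c}\big).$$

Every column submatrix of $Y$ has spectral norm at most $\|Y\|$. Apply (5), cancel $\|Y\|$, and square to obtain

$$\|Y_{S_j}\|_F^2\le2\kappa^2\Big(\|(I-Q_j)Y_{S_j}\|_F^2+\|Q_jY_{S_j^c}\|_F^2\Big).$$

Now sum over $j\ne j_0$. The first terms in parentheses total at most $R^2$. So do the second terms, because $\sum_{j\ne l}Q_j\preceq I-Q_l$ implies

$$\sum_j\|Q_jY_{S_j^c}\|_F^2=\sum_l\sum_{j\ne l}\|Q_jY_{S_l}\|_F^2\le\sum_l\|(I-Q_l)Y_{S_l}\|_F^2=R^2.\qquad\square$$

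## C PROOFS IN SECTION 3.3

### C.1 Proof of Theorem 2(i)

Let $A_k$ have columns $a_i$, $i\in C_k^\star$. In Lemma 1, the two failure probabilities total at most $3e^{-2p}\le2^{-p}$. With the stated probability, both conclusions therefore hold for every $A_k$. We work on this event.

Let $\hat\theta$ be any optimal solution, with projections $Q_j$ and labels $z_i$. Theorem 1 gives $F(\hat\theta)\le F(\theta^\star)\le\eta^2$. Since $y_i=x^{(i)}-e_i$, the triangle inequality yields

$$\sum_{i=1}^N\|(I-Q_{z_i})y_i\|^2\le4\eta^2. \tag{8}$$

Let $j(k)$ be a most frequent label in $C_k^\star$. Apply Lemma 2 to $Y=U_k^\star A_k$, with its columns partitioned by label. By (8),

$$\sum_{i\in C_k^\star:\ z_i\ne j(k)}\|y_i\|^2\le16\kappa^2\eta^2. \tag{9}$$

Using (8) for the samples labeled $j(k)$ and (9) for the others, we get

$$\sigma_{\min}^2(A_k)\,\|(I-Q_{j(k)})U_k^\star\|_F^2\le\|(I-Q_{j(k)})U_k^\star A_k\|_F^2\le(4+16\kappa^2)\eta^2\le18\kappa^2\eta^2.$$

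By (1) and Lemma 1(b), it follows that

$$\|Q_{j(k)}-P_k\|_F\le b_k:=\frac{6\kappa^2\eta}{\sqrt{N_k}-\sqrt{d-1}}.$$

Since $\|P_k-P_l\|_F=\sqrt{2d}$ for $k\ne l$, the triangle inequality shows that $k\mapsto j(k)$ is injective on $\{k:2b_k<\sqrt{2d}\}$. Extend this restriction to a permutation $\Pi$. For every remaining $k$, (1) gives $\|Q_{\Pi(k)}-P_k\|_F\le\sqrt{2d}\le2b_k$. This proves (6) with $c_1=12\kappa^2$. $\square$

### C.2 Proof of Theorem 2(ii)

Let $X$ be the span of the samples, $H$ the projection onto $X$, and $q=\dim X\le N$. Any feasible $\theta$ whose first subspace contains $X$ has $F=0$ and is optimal.

If $K=1$, choose a $d$-dimensional subspace containing $X$ and $\min\{d-N,n-d\}$ orthonormal vectors of $V_1^\perp$. Then (1) gives (7).

Let $K\ge2$, so that $n\ge2d$. Since $N_k\ge N/K$, by (1) it suffices to find an optimal solution and an index $j$ with $\operatorname{tr}(Q_jP_k)\le N/K$, and to set $\Pi(k)=j$. Every feasible solution satisfies

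$$\sum_{j=1}^K\operatorname{tr}(Q_jP_k)\le d. \tag{10}$$

If $N\ge d$, averaging (10) provides $j$. If $N<d$, put $h=\operatorname{tr}(HP_k)$. Form the first subspace by adjoining $d-q$ orthonormal vectors to $X$ as below, and choose the other subspaces in any feasible way.

- If $h\le N/K$, take the vectors from $(X+V_k)^\perp$, which has dimension at least $d-q$. Then $\operatorname{tr}(Q_1P_k)=h$, so $j=1$ works.
- If $h>N/K$, take them from $V_k\cap X^\perp$, which also has dimension at least $d-q$. Then $\operatorname{tr}(Q_1P_k)=h+d-q$. The other $K-1$ terms of (10) total at most $q-h<(K-1)N/K$, so one of them works. $\square$

### C.3 Proof of Proposition 1

Suppose that exactly $L<K$ components have at least $d$ samples. By Lemmas 1(a) and 3, these components all satisfy (5), and $\|y_i\|^2>\rho d$ for every $i$, except with probability at most $2Le^{-2d}+Ne^{-6d}\le3Ne^{-2d}$.

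Take any optimal solution and put $c=\sqrt\rho/(4\kappa)$. The derivation of (9) applies to each of these $L$ components, and its right side is at most $\rho d$. The sum in (9) is therefore empty, so each such component carries a single label. At least $K-L$ labels are unused by these components, and at most $(K-L)N_k$ samples remain. Hence some label $j$ is carried by at most $N_k$ samples.

Let $r=\min\{d-N_k,n-(2K-1)d\}$, which we may assume is positive. Let $M$ be the orthogonal complement of the other $K-1$ fitted subspaces, so that $\dim M=n-(K-1)d$. Then $M$ contains an $r$-dimensional subspace $T$ orthogonal to $V_1+\dots+V_K$. It also contains $D=\operatorname{span}\{Q_jx^{(i)}:z_i=j\}$, and $\dim(D+T)\le N_k+r\le d$.

Replace the $j$-th fitted subspace by a $d$-dimensional subspace of $M$ containing $D+T$. The new solution is feasible, and its subspaces still contain every old fitted point $Q_{z_i}x^{(i)}$. It is therefore optimal. Its $j$-th subspace contains $T$, so (1) gives the claim. $\square$

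## D AUXILIARY RESULTS

**Lemma 3.** *Let $G\in\mathbb R^{d\times r}$ have i.i.d. standard Gaussian entries, and let $B\ne0$ be a fixed matrix with $d$ rows. Then*

$$\mathbb P\big(\|B^TG\|_F^2\le\rho r\|B\|_F^2\big)\le e^{-6r}.$$

*In particular, $\mathbb P(\chi_r^2\le\rho r)\le e^{-6r}$.*

*Proof.* This is the standard Chernoff argument. Normalize $B$ so that its squared singular values $\mu_i$ sum to $1$. For each column $g$ of $G$,

$$\mathbb E\,e^{-\|B^Tg\|^2/(2\rho)}=\prod_i(1+\mu_i/\rho)^{-1/2}\le(1+1/\rho)^{-1/2}\le\sqrt\rho.$$

By independence and Markov's inequality, the probability is at most $e^{r/2}\rho^{r/2}=e^{-6r}$. $\square$

**Lemma 4** (Davidson & Szarek, 2001, Theorem II.13). *If $A\in\mathbb R^{d\times m}$ has i.i.d. standard Gaussian entries, then for every $t\ge0$,*

$$\mathbb P\big(\|A\|>\sqrt m+\sqrt d+t\big)\le e^{-t^2/2}.$$
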